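# Regression with Known Invariances under Arbitrary Input Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample complexity gain from a known group invariance is well understood when inputs are uniform: a Sobolev target on a manifold is learned at the rate given by the dimension of the quotient space. We determine the gain when the input distribution is arbitrary or the inputs are adversarial. For every compact isometry group, every input distribution and every horizon, the minimax regret of square-loss prediction equals, up to constants, an explicit count of tubes around orbits. This holds at every smoothness for which distribution-free learning is possible. When the smoothness exceeds half the ambient dimension, the constants depend on neither the group nor the distribution. We deduce the exact distribution-free rate for every action, including its logarithmic factor. This rate can be governed by orbits of less than maximal dimension, and it can be polynomially slower than the rate for uniform inputs.

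## 1 INTRODUCTION

Many prediction problems have a target that is unchanged by a known group of transformations, such as rotations of a molecule or permutations of a set. The statistical value of this knowledge has been computed for uniform inputs. For a target of Sobolev smoothness $s$ on a $d$-dimensional manifold, Tahmasebi and Jegelka (2023) show that invariance improves the minimax risk from $n^{-2s/(2s+d)}$ to $n^{-2s/(2s+q)}$, where $q$ is the dimension of the quotient space.

Inputs need not be uniform. They may concentrate near configurations that are themselves symmetric. Such configurations have small orbits, so an observation there carries over to few other points. They have volume zero and do not affect the uniform rate.

How much does an invariance help under a given input distribution, and how much of that help can be guaranteed for all distributions? We answer both questions using one quantity: the squared Sobolev norm of an invariant bump around an orbit, which we call its *energy*.

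**Contributions:**

1. We bound the information gain of the invariant Sobolev kernel, under any design, by the number of tubes whose probability is large relative to their energy. The bound loses no logarithmic factor (Theorem 1).
2. We show that this count determines the minimax regret for every input distribution, and that one forecaster attains it for all distributions at once (Theorem 2).
3. We determine the adversarial regret uniformly over groups (Theorem 3). For each fixed action, we find when distribution-free learning is possible and give its exact rate (Theorem 4).

## 2 RELATED WORK

**Sample Complexity under Invariance.** Group-averaged kernels appear in Haasdonk and Burkhardt (2007) and Kondor (2008). Mei et al. (2021) and Bietti et al. (2021) quantify their benefit for uniform inputs on the sphere or hypercube. The closest work to ours is Tahmasebi and Jegelka (2023), which gives the minimax rate for compact Lie group actions under uniform sampling. It remarks that the results extend to non-uniform inputs. For densities bounded above and below the rate is indeed unchanged, but we show that it does not extend to all distributions. Soleymani et al. (2026) address computation and unknown groups. To our knowledge, matching bounds for general actions were not known under arbitrary or adversarial inputs.

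**Information Gain and Online Regression.** Brown et al. (2024) bound the maximum information gain of kernels invariant to finite groups on the sphere, and use it to analyze Bayesian optimization. Dorn et al. (2026) study quotients by free finite actions. Janz et al. (2026) study maximum information gain through maximum effective dimension. Our bound concerns each individual design and allows continuous, non-free actions.

Without invariance, online nonparametric regression is studied by Rakhlin and Sridharan (2014) and Zadorozhnyi et al. (2021). Pathak et al. (2024) express random-design minimax risk over ellipsoids as a variational problem involving random operators. Our characterization is geometric and can be evaluated directly.

**Function Spaces with Symmetry.** Hebey and Vaugon (1997) showed that Sobolev embeddings of invariant functions are governed by the smallest orbit dimension. The same dimension determines our learnability threshold. Kühn et al. (2003) compute entropy numbers for radial functions. Partitions adapted to a measure are due to Birman and Solomyak (1967), and estimating spectra by counting heavy boxes follows Fefferman and Phong (see Fefferman, 1983). We also use Campanato's (1964) telescoping argument and the link between cumulative risk and mutual information (Haussler and Opper, 1997).

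## 3 PRELIMINARIES AND PROBLEM FORMULATION

### 3.1 Invariant Sobolev Functions

Let $M$ be a smooth compact connected Riemannian manifold of dimension $d$, without boundary, with volume normalized to one. Let $G$ be a closed group of isometries of $M$. Every smooth action of a compact Lie group takes this form after averaging the metric.

For $s>0$, write $\|f\|=\|(1-\Delta)^{s/2}f\|_{L^2}$. Let $\mathcal H_G$ be the space of $G$-invariant functions of finite norm, and let $\mathcal F$ be the set of its continuous elements with $\|f\|\le1$.

The quotient $X=M/G$ carries the distance between orbits and the pushforward of the volume. We identify inputs with their orbits, and input distributions with their pushforwards. An open ball $B(x,r)\subset X$ corresponds to the tube of radius $r$ around the orbit $x$. Its volume and **energy** are
$$V(x,r)=\operatorname{vol}B(x,r),\qquad e(x,r)=r^{-2s}V(x,r).$$

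### 3.2 Regret and Risk

In round $t$, a forecaster sees $x_t$, predicts $\hat y_t$, and then sees $y_t\in[-1,1]$. Its regret is
$$\sum_{t=1}^n(y_t-\hat y_t)^2-\inf_{f\in\mathcal F}\sum_{t=1}^n(y_t-f(x_t))^2 .$$
Let $\mathcal R_n(\mu)$ be the minimax expected regret when inputs are i.i.d. from $\mu$ and labels are arbitrary. Let $\mathcal R_n^*$ be the minimax regret when inputs are arbitrary too.

In batch regression, we observe $n$ i.i.d. pairs with $x\sim\mu$, $y\in[-1,1]$ and $\mathbb E[y\mid x]=f(x)$ for some $f\in\mathcal F$. Let $\mathcal E_n(\mu)$ be the minimax value of $\mathbb E\|\hat f-f\|_{L^2(\mu)}^2$. The *distribution-free* risk $\mathcal E_n^*$ is the minimax value when $\mu$ is also unknown and arbitrary.

### 3.3 Main Technical Assumption

**Assumption 1 (Volume Growth).** There are $\kappa<2s$ and $C_0$ such that $V(x,R)\le C_0(R/r)^\kappa V(x,r)$ for all $x$ and all $0<r\le R$.

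For $p\in M$, let $\kappa(p)=d-\dim(Gp)$, and set $\kappa_G=\max_p\kappa(p)$.

**Proposition 1.** *The growth inequality holds with $\kappa=d$ and a constant depending only on $M$. It also holds with $\kappa=\kappa_G$ and a constant depending on $M$ and $G$.*

See Appendix A for the proof. Assumption 1 therefore holds whenever $2s>\kappa_G$. Theorem 4 shows that distribution-free learning is impossible otherwise.

Unless stated otherwise, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $M,s,\kappa,C_0$. **When $2s>d$, they can thus be chosen independently of $G$.**

### 3.4 Cells

Fix $r_0$, depending only on $M$, such that normal coordinates are 2-bi-Lipschitz on all balls of radius $20r_0$. Put $r_i=2^{-i}r_0$. For each $i\ge0$, choose any maximal $r_i/2$-separated set $X_i\subset X$.

A **cell** of level $i$ is a ball $Q=B(x,r_i)$ with $x\in X_i$. Cells with different levels or centers are counted separately. We write $e(Q)=e(x,r_i)$ and $aQ=B(x,ar_i)$. Define
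$$W_\mu(\lambda)=\#\{Q:\ \mu(Q)\ge\lambda e(Q)\},\qquad K_n(\mu)=\min\{k\in\mathbb N:\ W_\mu(k/n)\le k\},$$
where $\mathbb N=\{1,2,\dots\}$. We call the cells counted by $W_\mu(\lambda)$ *heavy*, and the others *light*.

### 3.5 The Forecaster

Under Assumption 1, $\mathcal H_G$ is a reproducing kernel Hilbert space of continuous functions (Lemma 1). We denote its kernel by $k_G$. For $2s>d$, this is the Sobolev kernel averaged over $G$. We run the Vovk–Azoury–Warmuth forecaster with this kernel and aggregate over its regularization parameter.

**Algorithm 1.** Give each $a\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$ the initial weight $1/a$. In round $t$:

1. For each $a$, minimize $a\|f\|^2+\sum_{u<t}(y_u-f(x_u))^2+f(x_t)^2$ over $\mathcal H_G$.
2. Let $\hat y_{t,a}$ be the minimizer's value at $x_t$, clipped to $[-1,1]$.
3. Predict the weighted mean of the $\hat y_{t,a}$.
4. Observe $y_t$ and multiply the weight of $a$ by $\exp(-(y_t-\hat y_{t,a})^2/8)$.

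The algorithm uses neither $\mu$ nor the cells.

## 4 THEORETICAL ANALYSIS

Assumption 1 is in force for Theorems 1–3 and Corollary 1.

### 4.1 Information Gain

Write $k_x=k_G(x,\cdot)$, and define
$$\Sigma_\mu=\int k_x\otimes k_x\,d\mu(x),\qquad \Gamma(\mu,\lambda)=\log\det(I+\Sigma_\mu/\lambda).$$

**Theorem 1.** *For every probability measure $\mu$ and every $\lambda>0$,*
$$\Gamma(\mu,\lambda)\lesssim1+W_\mu(\lambda).$$

Approximating the kernel by one of rank $O(1+W_\mu(\lambda))$ would lose a factor $\log(1/\lambda)$. We avoid this loss by predicting the function values in each cell from those in its parent. This change of variables has determinant one and leaves a bounded cost per cell. See Appendix C.

### 4.2 Regret for Every Distribution

**Theorem 2.** *For every $\mu$ and $n\ge1$,*
$$\mathcal R_n(\mu)\asymp K_n(\mu).$$
*Algorithm 1 attains the upper bound. On every individual sequence, its regret is $\lesssim K_n(\hat\mu_n)$, where $\hat\mu_n$ is the empirical input distribution. The lower bound holds even when $\mu$ is known and the data are i.i.d. with regression function in $\mathcal F$.*

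**Corollary 1.** *For every $\mu$ and $n\ge1$,*
$$\frac{K_n(\mu)}{n\log(2n)}\lesssim\mathcal E_n(\mu)\lesssim\frac{K_n(\mu)}n .$$
*Suppose also that $K_t(\mu)\le A(t/n)^\gamma K_n(\mu)$ for some $A,\gamma>0$ and all $1\le t\le n<\infty$. Then $\mathcal E_n(\mu)\asymp K_n(\mu)/n$, with constants depending also on $A$ and $\gamma$.*

Both results are proved in Appendix D.

### 4.3 Distribution-Free Bounds and Discussion

List the energies of all cells, with multiplicity, as $e_1\le e_2\le\cdots$. Set
$$m_n=\min\{m\in\mathbb N:\ m^2e_m>n\}.$$

**Theorem 3.** *For every $n\ge1$,*
$$\mathcal R_n^*\asymp\max_\mu K_n(\mu)\asymp m_n .$$

See Appendix E. To evaluate $m_n$, consider the action of the stabilizer of $p$ on the normal space to the orbit at $p$. This space has dimension $\kappa(p)$. Let $q(p)$ be the dimension of its subspace of fixed vectors. Equivalently, $q(p)$ is the local dimension in $X$ of the family of orbits of the same type as $Gp$. At a generic point, $q(p)=\kappa(p)=q=\dim X$.

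When $2s>\kappa_G$, put
$$b=\max_{p\in M}\frac{q(p)}{2s-\kappa(p)} .$$
Let $Z_0$ be the set of maximizers. Let $Z_{i+1}$ consist of the points $p\in Z_0$ that are limits of points $p'\in Z_i$ with $q(p')>q(p)$. Let $j$ be the largest index with $Z_j\ne\emptyset$. Thus $j\le d$ counts ties between nested orbit types.

**Theorem 4.** *Fix a non-transitive action.*

*(a) If $2s>\kappa_G$, then for $n\ge2$, with constants depending on $M,G,s$,*
$$\mathcal E_n^*\asymp\frac{\mathcal R_n^*}{n}\asymp n^{-\frac{b+1}{2b+1}}(\log n)^{\frac{j}{2b+1}} .$$

*(b) If $2s\le\kappa_G$, then $\mathcal E_n^*\ge1/2$ for every $n$.*

See Appendix F.

**Remarks.** Generic points contribute $q/(2s-q)$ to the maximum defining $b$. This value gives the uniform rate $n^{-2s/(2s+q)}$. The uniform rate therefore holds for all distributions exactly when $2s>\kappa_G$, $b=q/(2s-q)$ and $j=0$. In particular, it holds when all orbits have the same dimension and $2s>q$.

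Small orbits matter because a bump around a small orbit has little volume, and hence little energy. The unit ball can then contain many such bumps at once.

## 5 EXAMPLES

**Rotations of a Block of Coordinates:** Let $SO(k)$ rotate the first $k$ coordinates of the sphere $S^d$, where $2\le k\le d-1$. Generic points have $q(p)=\kappa(p)=q=d-k+1$. The remaining points are fixed, and have $q(p)=d-k$ and $\kappa(p)=d$. Theorem 4 gives:

| Smoothness | Distribution-free risk |
|---|---|
| $2s\le d$ | at least $1/2$ |
| $d<2s<kq$ | $n^{-(2s-k)/(2s+d-2k)}$ |
| $2s=kq$ | $n^{-2s/(2s+q)}(\log n)^{(2s-q)/(2s+q)}$ |
| $2s>kq$ | $n^{-2s/(2s+q)}$ |

For $d=10$, $k=5$ and $s=6$, the risk is $n^{-6/11}$ without invariance. With invariance it is $n^{-2/3}$ for uniform inputs, but only $n^{-7/12}$ in the worst case. For $k\approx d/2$, the polynomial gap persists up to $s\approx d^2/8$.

**Finite Groups:** If $G$ is finite and $2s>d$, then
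$$\mathcal R_n^*/n\asymp(n|G|)^{-2s/(2s+d)}\qquad\text{for } n\ge n_0(G),$$
with constants independent of $G$ (Appendix F). The familiar multiplication of the sample size by $|G|$ thus eventually holds even against adversarial inputs. Theorem 3 also gives the regret before this point.

### 5.1 Limitations

The constants depend on the manifold and the smoothness, and we do not track their growth with $d$. For an individual distribution without the growth condition of Corollary 1, the batch bounds differ by a factor $\log n$. Algorithm 1 assumes that $k_G$ can be evaluated, which may be costly for large groups.

## 6 CONCLUSION

The benefit of an invariance under a given input distribution is determined by comparing the probability of each tube with its energy. This comparison gives the minimax regret for every distribution and the exact distribution-free rate for every compact action. Equivariant targets and different training and test distributions are natural next questions.

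## A Group Actions

**The local model.** Let $E$ be the normal space to the orbit at $p$, and let $G_p$ be the stabilizer of $p$. The slice theorem (Bredon, 1972, Chapter VI) states that $[g,v]\mapsto g\exp_pv$ is an equivariant diffeomorphism from a neighborhood of the zero section of $G\times_{G_p}E$ onto a neighborhood of the orbit.

Give $G\times_{G_p}E$ the metric induced by a bi-invariant metric on $G$ and the Euclidean metric on $E$. Give it also the pushforward of the product measure. Its quotient by $G$ is then $E/G_p$, with the Euclidean quotient distance and the pushforward of Lebesgue measure.

Smooth metrics and smooth positive densities are comparable on compact sets. Hence **near the orbit of $p$, the space $X$ is bi-Lipschitz to $E/G_p$ near the origin, with comparable measures.** These constants may depend on $G$ and $p$. The identification preserves stabilizers and normal representations, and so it preserves $q(\cdot)$ and $\kappa(\cdot)$.

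**Proof of Proposition 1.** Take a maximal $2r$-separated subset of an orbit. The balls in $M$ of radius $r$ about its points are disjoint and lie in the $r$-tube. The balls of radius $3R$ about them cover the $R$-tube. A ball of radius $u$ in $M$ has volume $\asymp\min(u,1)^d$, which proves the first claim.

The same argument in $E$ gives the exponent $\dim E\le\kappa_G$. Finitely many local models cover $X$, which proves the second claim for small $R$. Larger $R$ changes only the constant, since balls of a fixed radius have volume bounded below. ∎

**Properties of cells.** The cells of each level cover $X$. By volume doubling, each $3Q$ meets $O(1)$ other triples of the same level. There are $O(1)$ cells of level zero, called *roots*, and each has energy $\asymp1$.

Assign to each cell of level $i+1$ a *parent* of level $i$ whose center is at distance less than $r_i/2$ from its own. Every cell is contained in its parent and has $O(1)$ children.

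Suppose $Q=B(x,r_i)$ and $Q'=B(x',r_{i+l})$, with $l\ge0$, have intersecting triples. Then $Q\subset B(x',7r_i)$ and $Q'\subset B(x,7r_i)$. Assumption 1 gives
$$2^{l(2s-\kappa)}e(Q)\lesssim e(Q')\lesssim2^{2sl}e(Q).\tag{1}$$
In particular, cells of level $i$ have energy $\gtrsim2^{i(2s-\kappa)}$, so $W_\mu(\lambda)$ is finite.

## B Interpolation and Bumps

**Lemma 1 (Local Interpolation).** *Under Assumption 1, every $f\in\mathcal H_G$ is continuous and $\|f\|_\infty\lesssim\|f\|$. There is $D=D(d,s)$ with the following property. Each cell $Q$ has points $z_{Q,1},\dots,z_{Q,D}\in Q$ and Borel functions $L_{Q,a}$ on $Q$, with $|L_{Q,a}|\lesssim1$, such that*
$$\Big|f(x)-\sum_{a=1}^DL_{Q,a}(x)f(z_{Q,a})\Big|\lesssim\frac{\|f\|}{\sqrt{e(Q)}}\qquad(x\in Q,\ f\in\mathcal H_G).$$

*Proof.* Spectral projections of $\Delta$ commute with $G$, so smooth invariant functions are dense in $\mathcal H_G$. It suffices to prove the inequalities for them.

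Write $s=k+\theta$, with $k$ an integer and $0\le\theta<1$. Define
$$w(p)=\sum_{i\le k}|\nabla^if(p)|^2+\mathbf 1_{\theta>0}\int_{B_M(p,10r_0)}\frac{|\nabla^kf(p)-\nabla^kf(p')|^2}{\operatorname{dist}(p,p')^{d+2\theta}}\,dp',$$
where tensors are compared by parallel transport along the minimizing geodesic. The equivalence of the spectral and Sobolev–Slobodeckij norms gives $\int_Mw\lesssim\|f\|^2$ (Triebel, 1992, Chapter 7).

The function $w$ is invariant. For $u\le4r_0$, the orbit of $p$ contains $\gtrsim V(Gp,u)/u^d$ points with disjoint $u$-balls, by the covering argument in Appendix A. Each of these balls carries the same integral of $w$. Therefore
$$\int_{B_M(p,u)}w\lesssim\frac{u^d\|f\|^2}{V(Gp,u)}.\tag{2}$$

Let $Q$ have radius $r$. Use normal coordinates at a representative of its center, and write $\mathbb B(z,u)$ for Euclidean balls. Every orbit in $Q$ has a representative in $\mathbb B(0,r)$, which can be selected in a Borel manner.

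Fix $z\in\mathbb B(0,r)$ and put $u_l=2^{1-l}r$ for $l\ge0$. Let $P_l$ be the $L^2(\mathbb B(z,u_l))$ projection of $f$ onto polynomials of degree less than $s$. The Bramble–Hilbert inequality, including its fractional form (Dupont and Scott, 1980), gives
$$\int_{\mathbb B(z,u_l)}|f-P_l|^2\lesssim u_l^{2s}|f|^2_{H^s(\mathbb B(z,u_l))}\lesssim u_l^{2s}\int_{B_M(z,2u_l)}w .$$
The second inequality holds because partial and covariant derivatives differ by lower-order terms with uniformly smooth coefficients. Parallel transport differs from the identity by $O(\operatorname{dist})$, and the fractional seminorms of the lower-order terms are bounded by their $H^1$ norms.

By (2) and Assumption 1, the root mean square of $f-P_l$ on $\mathbb B(z,u_l)$ is
$$\lesssim2^{-l(s-\kappa/2)}\|f\|/\sqrt{e(Q)}.$$
By equivalence of norms on polynomials, $|P_{l+1}(z)-P_l(z)|$ satisfies the same bound. These bounds are summable, and $P_l(z)\to f(z)$.

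Let $P$ be the projection on $\mathbb B(0,r)\subset\mathbb B(z,2r)$. Comparing $P$ with $P_0$ in the same way gives
$$\sup_{\mathbb B(0,r)}|f-P|\lesssim\|f\|/\sqrt{e(Q)}.\tag{3}$$

Fix a unisolvent set for these polynomials in the unit ball, and scale it by $r$. Take $z_{Q,a}$ to be its points and $L_{Q,a}$ to be its Lagrange polynomials. Interpolation reproduces $P$ and is bounded in sup norm, so (3) proves the displayed claim.

Finally, on a root we have $|P|\lesssim\|f\|_{L^2}$. Thus (3) also gives $\|f\|_\infty\lesssim\|f\|$. ∎

**Lemma 2 (Invariant Bumps).** *For every $s>0$, even without Assumption 1, there are smooth invariant functions $\psi_Q$ with $\mathbf 1_Q\le\psi_Q\le\mathbf 1_{3Q}$ such that every finite sum satisfies*
$$\Big\|\sum_Qa_Q\psi_Q\Big\|^2\lesssim\sum_Qa_Q^2\,e(Q).$$

*Proof.* Fix a smooth $\eta:[0,\infty)\to[0,1]$ that equals one on $[0,1/2]$ and zero on $[1,\infty)$. For $Q$ of radius $r$, view $2Q$ as a tube in $M$ and put
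$$\psi_Q(p)=\frac{\int_{2Q}\eta(\operatorname{dist}(p,p')/r)\,dp'}{\int_M\eta(\operatorname{dist}(p,p')/r)\,dp'} .$$
This function is invariant, lies between the two indicators, and satisfies $|\nabla^i\psi_Q|\lesssim r^{-i}$ for each fixed $i$.

Let $g_i$ be the part of the sum at level $i$, and fix an integer $k>s/2$. Bounded overlap and doubling, which hold for every $G$ by Proposition 1, give
$$r_i^{-2s}\big(\|g_i\|_{L^2}^2+r_i^{4k}\|(1-\Delta)^kg_i\|_{L^2}^2\big)\lesssim\sum_{Q\text{ of level }i}a_Q^2e(Q).$$

Let $\hat g_i$ be the coefficient of $g_i$ on an eigenfunction of $1-\Delta$ with eigenvalue $\omega^2$. By Cauchy–Schwarz,
$$\omega^{2s}\Big|\sum_i\hat g_i\Big|^2\le\Big(\sum_i\frac{(\omega r_i)^{2s}}{1+(\omega r_i)^{4k}}\Big)\sum_ir_i^{-2s}\big(1+(\omega r_i)^{4k}\big)|\hat g_i|^2 .$$
The first factor is bounded uniformly in $\omega$. Summing over an orthonormal eigenbasis completes the proof. ∎

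## C Proof of Theorem 1

**A tree of cells.** Let $\mathcal T$ consist of the heavy cells and their ancestors. By (1), all sufficiently distant ancestors of a heavy cell are heavy. Thus $|\mathcal T|\lesssim W_\mu(\lambda)$.

Let $\mathcal T^+$ consist of $\mathcal T$, the roots, and the children of cells in $\mathcal T$. Its size $N$ satisfies $N\lesssim1+W_\mu(\lambda)$.

The light cells of $\mathcal T^+$ cover $X$. Indeed, given $x$, take a cell containing $x$ that is deeper than all of $\mathcal T$. Among this cell and its ancestors, the coarsest one outside $\mathcal T$ is light, contains $x$, and belongs to $\mathcal T^+$. Assign each $x$ measurably to such a cell $Q(x)$.

**Reduction to finitely many evaluations.** Define $A:\mathcal H_G\to\mathbb R^{DN}$ by
$$(Af)_{Q,a}=\sqrt{e(Q)}\,f(z_{Q,a})\qquad(Q\in\mathcal T^+).$$
For $Q=Q(x)$, Lemma 1 gives
$$k_x=\sum_aL_{Q,a}(x)k_{z_{Q,a}}+\rho_x,\qquad\|\rho_x\|^2\lesssim1/e(Q).$$
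Light cells satisfy $\mu(Q)<\lambda e(Q)$. Integrating therefore yields
$$\Sigma_\mu/\lambda\preceq CA^*A+R,\qquad R=\frac2\lambda\int\rho_x\otimes\rho_x\,d\mu,\qquad\operatorname{tr}R\lesssim N .$$
Consequently,
$$\Gamma(\mu,\lambda)\le\log\det(I+CAA^*)+O(N).$$

**Change of variables.** Define a matrix $\Lambda$ on $\mathbb R^{DN}$ as follows. For a root $Q$, set $(\Lambda v)_{Q,a}=v_{Q,a}$. If $Q$ has parent $Q^+$, set
$$(\Lambda v)_{Q,a}=v_{Q,a}-\sqrt{\frac{e(Q)}{e(Q^+)}}\sum_{a'}L_{Q^+,a'}(z_{Q,a})\,v_{Q^+,a'} .$$
When cells are ordered by level, $\Lambda$ is triangular with unit diagonal. By (1), each of its rows has norm $O(1)$.

Each coordinate of $\Lambda Af$ is $O(\|f\|)$. For roots, this follows from $\|f\|_\infty\lesssim\|f\|$. For other cells, it follows from (1) and Lemma 1 applied to $Q^+$. Since $\log\det S\le\operatorname{tr}S$ for positive definite $S$,
$$\log\det(I+CAA^*)=\log\det\big(\Lambda\Lambda^*+C(\Lambda A)(\Lambda A)^*\big)\lesssim N .\qquad∎$$

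## D Proofs of Theorem 2 and Corollary 1

### D.1 Upper Bound

We use two standard results for labels in $[-1,1]$.

First, the forecaster with parameter $a$ satisfies, for every $f\in\mathcal H_G$,
$$\sum_t(y_t-\hat y_{t,a})^2\le\sum_t(y_t-f(x_t))^2+a\|f\|^2+\log\det\big(I+[k_G(x_t,x_u)]_{t,u}/a\big)$$
(Vovk, 2001; Azoury and Warmuth, 2001; Gammerman et al., 2004). The last term equals $\Gamma(\hat\mu_n,a/n)$.

Second, exponential weights with rate $1/8$ loses at most $8\log(1/w)$ relative to an expert of normalized initial weight $w$ (Cesa-Bianchi and Lugosi, 2006, Chapter 3). Here $w\ge1/(2a)$.

For every grid value $a$, the regret of Algorithm 1 is therefore
$$\lesssim a+\Gamma(\hat\mu_n,a/n).$$
Put $K=K_n(\hat\mu_n)$. If $K\ge n$, use the trivial bound $4n$. Otherwise, choose $a\in[K,2K)$ and apply Theorem 1. This proves the individual-sequence bound.

For i.i.d. inputs, concavity of the log determinant gives $\mathbb E\,\Gamma(\hat\mu_n,\lambda)\le\Gamma(\mu,\lambda)$. The same choice with $K=K_n(\mu)$ gives $\mathcal R_n(\mu)\lesssim K_n(\mu)$.

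### D.2 Lower Bound

Put $K=K_n(\mu)$. The two constant targets $\pm1/2$ force a constant excess loss in the first round. We may therefore assume that $K$ exceeds a large constant. By minimality of $K\ge2$, at least $K$ cells satisfy
$$n\mu(Q)\ge Ke(Q)/2.\tag{4}$$

**The prior.** Let $L$ be a large constant. Among these cells, keep the most populated residue class of levels modulo $L$. Within each level, keep a constant fraction whose triples are disjoint. For a small constant $\varepsilon$, we can retain exactly $N=\lfloor\varepsilon K\rfloor\ge1$ cells.

For independent uniform signs $\xi_Q$, define
$$f_\xi=\sum_Q\xi_Qh_Q\psi_Q,\qquad h_Q=\frac{\alpha}{\sqrt{Ne(Q)}} .$$
By Lemmas 1 and 2, a small constant $\alpha$, independent of $\varepsilon$, ensures that every partial sum has norm at most one and sup norm at most $1/2$. Let the labels take values $\pm1$ with conditional mean $f_\xi(x)$. Denote the $n$ observations by $\mathcal D$.

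**Each sign contributes constant information.** Fix a retained cell $Q$. On $Q$, the other retained bumps of the same level vanish. At each point of $Q$, at most one bump from each finer retained level is nonzero. By (1), the finer bumps contribute at most
$$Ch_Q\sum_{l\ge1}2^{-lL(s-\kappa/2)}\le h_Q/2$$
in absolute value, provided $L$ is large enough.

Let $g_Q$ be the part of $f_\xi$ from coarser levels, and set
$$S_Q=\sum_{t=1}^n\mathbf 1\{x_t\in Q\}\,(y_t-g_Q(x_t)).$$
Conditionally on $\xi$, the variable $\xi_QS_Q$ has mean at least $n\mu(Q)h_Q/2$ and variance at most $9n\mu(Q)/4$. By Chebyshev's inequality and (4),
$$\Pr(\xi_QS_Q\le0)\le\frac{9}{n\mu(Q)h_Q^2}\le\frac{18\varepsilon}{\alpha^2}\le\frac14$$
for small enough $\varepsilon$.

Thus $\xi_Q$ can be recovered from $\mathcal D$ and the coarser signs with error probability at most $1/4$. Order the cells from coarse to fine. The chain rule and Fano's inequality give
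$$I(\xi;\mathcal D)\gtrsim N\gtrsim K.$$

**Information forces regret.** Let $\bar f_t$ be the posterior mean of $f_\xi$ after $t-1$ observations. The Kullback–Leibler divergence between $\pm1$ variables with means $u$ and $v$ is at most $(u-v)^2/(1-v^2)$. Since the inputs are independent of $\xi$,
$$I(\xi;\mathcal D)\le\frac43\sum_{t=1}^n\mathbb E\|f_\xi-\bar f_t\|_{L^2(\mu)}^2 .$$
The posterior mean minimizes squared error, so every forecaster has expected regret at least the sum on the right. Hence $\mathcal R_n(\mu)\gtrsim K$, proving Theorem 2. ∎

Each summand is a Bayes risk, and is therefore at most the corresponding minimax risk. We have also proved
$$\sum_{t=0}^{n-1}\mathcal E_t(\mu)\gtrsim K_n(\mu).\tag{5}$$

### D.3 Proof of Corollary 1

Average the $n$ prediction rules of Algorithm 1. By convexity, the resulting estimator has risk $\lesssim K_n(\mu)/n$. It does not use $\mu$.

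For the lower bound, suppose $K=K_n(\mu)\ge2$. The cells in (4) have energy at most $n$, so they occupy $O(\log 2n)$ levels. From one level, select $N$ of them with disjoint triples, where $K/\log(2n)\lesssim N\le K$. Put
$$f_\xi=\frac{\alpha}{\sqrt n}\sum_Q\xi_Q\frac{\psi_Q}{\|\psi_Q\|_{L^2(\mu)}} .$$
By Lemma 2 and (4), $\|f_\xi\|^2\lesssim\alpha^2N/K\le\alpha^2$.

Use $\pm1$ labels as before. The summands are orthogonal in $L^2(\mu)$. Changing one sign changes the sample law by $O(\alpha^2)$ in Kullback–Leibler divergence. For small $\alpha$, Assouad's argument (Tsybakov, 2009, Chapter 2) shows that any estimator gets a constant fraction of the signs wrong in expectation. Each wrong sign costs at least $\alpha^2/n$, so $\mathcal E_n(\mu)\gtrsim N/n$. If $K=1$, use the constants $\pm\alpha/\sqrt n$ instead.

Finally, assume the growth condition. For an integer $a\ge2$, inequality (5), the upper bound, and monotonicity of $\mathcal E_t$ give
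$$K_{an}\lesssim\sum_{t=1}^n\frac{K_t}{t}+an\,\mathcal E_n\lesssim a^{-\gamma}K_{an}+an\,\mathcal E_n ,$$
where we have suppressed $\mu$. For a large constant $a$, the first term is absorbed. Since $K_{an}\ge K_n$, we obtain $\mathcal E_n\gtrsim K_n/n$. ∎

## E Proof of Theorem 3

Theorem 2 gives $\mathcal R_n^*\asymp\max_\mu K_n(\mu)$. It remains to evaluate this maximum.

**Lower bound.** The case $m_n=1$ is trivial. Otherwise, put $m=m_n-1$, so that $m^2e_m\le n$. Place mass $1/m$ at the center of each of the $m$ cells of least energy. Each of these cells satisfies
$$n\mu(Q)\ge n/m\ge me(Q).$$
Hence $W_\mu(k/n)\ge m$ for all $k\le m$, and $K_n(\mu)\ge m$.

**Upper bound.** Put $m=m_n$. Fewer than $m$ cells have energy below $e_m$. For any $x$, consider the remaining cells that contain $x$, and apply (1) to the coarsest of them. Bounded overlap gives
$$\sum_{Q\ni x,\ e(Q)\ge e_m}\frac1{e(Q)}\lesssim\frac1{e_m}.$$
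For every $\mu$ and $k\ge m$, it follows that
$$W_\mu(k/n)\le m+\frac nk\sum_{e(Q)\ge e_m}\frac{\mu(Q)}{e(Q)}\le m+\frac{Cn}{me_m}\le(1+C)m .$$
Therefore $K_n(\mu)\lesssim m$. ∎

## F Proof of Theorem 4

Constants may depend on $G$ in F.1 and F.2.

### F.1 Part (a)

Let $P(t)$ be the number of cells of energy at most $t$. For $U\subset X$, define
$$J_U(t)=\int_U\int_0^{r_0}\frac{\mathbf 1\{e(x,r)\le t\}}{V(x,r)}\,\frac{dr}{r}\,dx .$$
If $x$ lies in a cell $Q$ of level $i$ and $r_{i+1}<r\le r_i$, then $V(x,r)\asymp\operatorname{vol}Q$ and $e(x,r)\asymp e(Q)$. Covering and bounded overlap give
$$J_X(t/C)\lesssim P(t)\lesssim J_X(Ct).\tag{6}$$

Radii bounded away from zero contribute $O(1)$ to $J_U$. For small $U$, we may therefore compute $J_U$ in the local model of Appendix A. This changes $J_U$ and its argument by constant factors and adds $O(1)$.

Since the action is non-transitive, $b>0$. For $p\in M$, let $j(p)$ be the largest $i$ with $p\in\overline{Z_i}$, or $-1$ if there is none.

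**Claim.** For every sufficiently small neighborhood $U$ of the orbit of $p$, as $t\to\infty$:

- if $j(p)\ge0$, then $J_U(t)\asymp t^b(\log t)^{j(p)}$;
- if $j(p)=-1$, then $J_U(t)\lesssim t^{b-\eta}$ for some $\eta>0$.

*Proof.* We use downward induction on $q(p)$. Decompose the normal space as $E=E_0\oplus E_1$, where $E_0$ is the fixed subspace. Write $v=v_0+v_1$ and
$$\beta=\frac{q(p)}{2s-\kappa(p)}\le b.$$
In the local model, $V(v,r)$ does not depend on $v_0$, and
$$V(\rho v,\rho r)=\rho^{\kappa(p)}V(v,r).$$
After rescaling, we may take $U=\{|v_0|\le1,\ |v_1|\le1\}$ and integrate over $r\le1$. We split the integral into two parts.

*The part $r\ge|v_1|$.* Here $V(v,r)\asymp r^{\kappa(p)}$. For each $r$, the relevant $v$ have volume $\asymp r^{\kappa(p)-q(p)}$. The contribution is thus comparable to $\int r^{-q(p)}\,dr/r$ over $t^{-1/(2s-\kappa(p))}\lesssim r\le1$. This is $\asymp t^\beta$ if $q(p)>0$, and $\asymp\log t$ otherwise. If $E_1=0$, this proves the claim.

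*The part $r<|v_1|$.* Let $H(u)$ be this part of the integral, at threshold $u$, over the compact shell
$$S=\{|v_0|\le1,\ 1/2\le|v_1|\le1\}.$$
The function $H$ is finite and nondecreasing, and it vanishes for small $u$. By scaling, the total contribution is
$$\sum_{i\ge0}2^{iq(p)}H(u_i)=t^\beta\sum_{i\ge0}u_i^{-\beta}H(u_i),\qquad u_i=2^{-i(2s-\kappa(p))}t.\tag{7}$$

For $v\in S$, the space $E_0\oplus\mathbb Rv_1$ is normal to the orbit of $v$ and is fixed by its stabilizer. Hence $q(v)>q(p)$, and the induction hypothesis applies on $S$.

Let $j'$ be the largest $i$ for which $Z_i$ meets $\{v_1\ne0\}$, or $-1$ if there is none. The sets $Z_i$ are invariant under dilations and under translations by $E_0$. So $j'$ is the maximum of $j(\cdot)$ on $S$, and it is attained in the interior of $S$. By compactness,
$$H(u)\asymp u^b(\log u)^{j'}\ \text{ if }j'\ge0,\qquad H(u)\lesssim u^{b-\eta}\ \text{ if }j'=-1.$$

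If $\beta<b$, then $j(p)=j'$. Summing the geometric series in (7) gives the claim, and the first part is of lower order.

If $\beta=b$, then $j(p)=j'+1$. For $j'\ge0$, the sum (7) is $\asymp t^b(\log t)^{j'+1}$. For $j'=-1$, it is $O(t^b)$, and the first part supplies the matching lower bound. ∎

Compactness of $X$ and (6) now give $P(t)\asymp t^b(\log t)^j$. Inverting,
$$e_m\asymp\big(m/\log^jm\big)^{1/b},\qquad m_n\asymp n^{\frac b{2b+1}}(\log n)^{\frac j{2b+1}}.$$
Theorem 3 gives the regret.

For the risk, Appendix D gives $\mathcal E_n^*\lesssim m_n/n$ and $\sum_{t<n}\mathcal E_t^*\gtrsim m_n$. The sequence $m_n$ satisfies the growth condition of Corollary 1. The last step of D.3 therefore gives $\mathcal E_n^*\asymp m_n/n$. ∎

### F.2 Part (b)

Choose an orbit $x=Gp$ with $\kappa(p)\ge2s$, and choose every net $X_i$ to contain $x$. The local model gives $e(x,r)\asymp r^{\kappa(p)-2s}\lesssim1$.

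Average the bumps centered at $x$ over $L$ consecutive levels. By Lemma 2, this average has squared norm $O(1/L)$. It equals one near $x$, and its support can be made arbitrarily small by starting at a deep level.

The point $x$ is not isolated in $X$. We can therefore choose, inductively, such averages $g_i$ and points $x_i\ne x$ with
$$\|g_i\|\le2^{-i-1},\qquad g_i(x_l)=\mathbf 1\{i\le l\}.$$
For any signs $\xi_i$, the smooth function $\sum_{i=1}^{2n}\xi_i(g_i-g_{i+1})$ lies in $\mathcal F$ and equals $\xi_l$ at $x_l$ for $l\le2n$.

Take $\mu$ uniform on $x_1,\dots,x_{2n}$, with random signs and noiseless labels. At least half of these points are unseen after $n$ samples. Each unseen point contributes expected squared error at least one. Thus $\mathcal E_n^*\ge1/2$. ∎

### F.3 Finite Groups

Let $G$ be finite and $2s>d$. The constants in (6), and those below, are then independent of $G$.

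Since $V(x,r)\gtrsim r^d$, the inner integral defining $J_X(t)$ is $\lesssim t^{d/(2s-d)}$ at every $x$. Almost every point has trivial stabilizer. At such a point, $V(x,r)\asymp|G|r^d$ for small $r$. For large $t$, the inner integral there is
$$\asymp|G|^{-1}(t/|G|)^{d/(2s-d)}.$$
The volume of the set where this estimate fails tends to zero as $t\to\infty$. Hence $P(t)$ has the same order for $t\ge t_0(G)$.

It follows that $e_m\asymp|G|(m|G|)^{(2s-d)/d}$ for large $m$. Therefore $m_n/n\asymp(n|G|)^{-2s/(2s+d)}$ for $n\ge n_0(G)$, and Theorem 3 gives the rate stated in Section 5. ∎
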